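\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ud}{U_{\mathrm{dyn}}}
\newcommand{\Us}{U_{\mathrm{stat}}}

\begin{document}

\title{How Often Must Operators Coordinate?\\ Bandwidth Sharing with Concave QoE\\ and Independent Markov Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operators that serve real-time video can raise Quality of Experience (QoE) by lending timeslots to one another. Existing optimal policies renegotiate the loans in every period, while the existing semi-static policy converges only to the best static split. We determine how often renegotiation is needed. Assume that rewards are concave in the allotted timeslots, and that clients follow independent finite Markov chains, each changing state with probability at most $\gamma$ per period. Assume also that an operator can call a renegotiation that takes effect in the current period. For $m$ operators, we give an online policy that keeps a fraction $1-\eps$ of the long-run gain of dynamic over static sharing, with $O(m^2\log(2m)\,\gamma/\eps^2)$ renegotiations per period in each region. The bound does not depend on the number of clients, the bandwidth, the load or the QoE functions. The policy balances the loans of every pair of operators in the long run and meets any statically feasible concave delivery requirement. Apart from $\gamma$, it needs no traffic statistics. For small $\gamma$ and $\eps$, the order $\min(1,\gamma/\eps^2)$ is necessary in the worst case, even for two operators that know the future. The main tool is a maximal, relative-error form of Peres's noise stability theorem.
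\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eal-time} video cannot wait for capacity to become free, so an operator facing a surge benefits from borrowing timeslots at once. George and Joseph \cite{GJ} model such bandwidth sharing between operators with Markov traffic, under the rule that each pair of operators lends equal amounts in the long run. Their policy is asymptotically optimal for total Quality of Experience (QoE), and their simulations show large gains.

That policy pools the information of all operators and recomputes the split of the spectrum in every period, which is about 20\,ms. The first open problem in \cite{GJ} is to share with much less coordination. A follow-up \cite{ABS} changes the split only once per block of periods and converges to the best \emph{static} split. It therefore gives up the part of the gain that comes from following the traffic. We ask how much coordination this part requires.

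One might expect the answer to grow with the system. If each of $N$ clients changes state with probability $\gamma$ per period, about $N\gamma$ changes occur per period, and each may move the optimal split. It is true that freezing the split for $H$ periods disturbs only a fraction $\gamma H$ of the clients. But this says little about the gain from sharing, which can be a vanishing part of total QoE and can come from rare, brief overloads.

We show that the required rate is set by the speed of a \emph{single} client. Operators lend under short leases, slightly less than would be optimal. An operator reopens a lease only when its own side of the deal has worsened by a set amount. Leases are shortened while some operator is in a rare state.

\subsection{Main Contributions}

The results concern independent Markov clients that change state with probability at most $\gamma$ per period.
\begin{enumerate}
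\item For concave rewards and same-period renegotiation, we give an online policy that keeps a fraction $1-\eps$ of the gain of dynamic over static sharing. With a fixed number of operators, it renegotiates at rate $O(\gamma/\eps^2)$, uniformly over all instances (Theorem~\ref{thm:main}).
\item We prove a matching lower bound for two operators. We also show that the guarantee fails if renegotiations must be scheduled one period ahead, or if delivery is all-or-nothing and needs two timeslots (Theorem~\ref{thm:limits}).
\item We prove a stability inequality for sums of independent, possibly non-reversible Markov chains (Lemma~\ref{lem:stable}). It bounds the \emph{relative} loss of the positive part of the sum over a \emph{whole time window}, with no dependence on the number or sizes of the terms.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. The policy and its guarantee appear in Section~\ref{sec:policy}, and the lower bounds in Section~\ref{sec:limits}. Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

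\section{Related Work}\label{sec:related}

\textbf{On bandwidth sharing for real-time traffic:} Our model is that of \cite{GJ}, which builds on \cite{ICC} and on the timely throughput framework of \cite{HBK}. The policies of \cite{GJ,ICC} coordinate in every period. The policy of \cite{ABS} coordinates rarely, and is compared in theory with static sharing under i.i.d.\ traffic. We enforce long-run constraints with virtual queues, as do these papers and \cite{GNT}. Strategic lending is studied in \cite{TGH}; here operators follow the protocol.

\textbf{On the frequency of reallocation:} Renegotiation as a way to recover multiplexing gain goes back at least to \cite{RCBR}. The number of allocation changes is analysed competitively in \cite{BMS}, and the effect of the reconfiguration interval on network slicing is measured in \cite{slice}. Lykouris, Syrgkanis and Tardos \cite{LST} construct slowly changing, nearly optimal allocations for a changing population with concave valuations. They measure error against total welfare and count changes per player. We measure error against the gain over the best static split, and count every period in which the operators communicate. Event triggering \cite{AB} and local alarm conditions \cite{CMY} are established ideas, and our policy uses both.

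\textbf{On noise stability:} Benjamini, Kalai and Schramm \cite{BKS} showed that weighted majorities are uniformly stable under noise, and Peres \cite{Peres} obtained the sharp square-root order. Versions for biased halfspaces on the Boolean cube are in \cite{OD,KK}. These results compare a Boolean function at two instants. We need a bound for the minimum over a window, for capped positive parts, and for general Markov coordinates. Our proof uses Peres's random partition into blocks and Esseen's concentration inequality \cite{Esseen}.

\section{System Model}\label{sec:model}

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{p{0.09\textwidth}p{0.35\textwidth}}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline\hline
$m$, $R$ & Numbers of operators and regions\\
$T$ & Timeslots owned per operator, region and period\\
$X_n(k)$ & State of client $n$ in period $k$\\
$\gamma$ & Bound on a client's probability of changing state\\
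$Q_n$, $b_n$ & Quality and delivery reward of client $n$\\
$q_n$ & Delivery requirement of client $n$\\
$S_r^{j\to i}(k)$ & Timeslots of operator $j$ held by $i$ in region $r$\\
$x_r^i(k)$ & All timeslots held by operator $i$ in region $r$\\
$\rho_r$ & Renegotiation rate in region $r$\\
$\mathcal D$, $\mathcal S$ & Performance regions of dynamic and static sharing\\ \hline\hline
\end{tabular}
\end{table}

There are $m\ge2$ operators and $R$ regions. In each period $k=0,1,\dots$, each operator owns $T$ timeslots in each region. There are finitely many clients, each attached to one operator in one region.

\textbf{Client states:} Client $n$ has a state $X_n(k)$, which may describe its packet arrival, channel and content. The processes $X_n$ are independent, stationary, irreducible finite Markov chains. For some $\gamma\in(0,1)$ and all $n$ and $s$,
\begin{equation}\label{eq:slow}
\Prob\{X_n(k+1)\ne s\mid X_n(k)=s\}\le\gamma .
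\end{equation}
Let $\pi$ be the joint stationary law. The case of interest is $\gamma\ll1$, as when sessions last many periods.

\textbf{Quality of Experience:} A client in state $s$ that receives $\tau\in\{0,\dots,mT\}$ timeslots obtains quality $Q_n(\tau,s)$ and delivery reward $b_n(\tau,s)$. Unless stated otherwise, both are nondecreasing and concave in $\tau$. We write $Q_n(k)$ and $b_n(k)$ for the values in period $k$. The total QoE of a policy is
\[
U=\liminf_{K\to\infty}\frac1K\sum_{k<K}\sum_nQ_n(k).
\]

\textbf{Timely delivery requirement:} Every client requires
\begin{equation}\label{eq:delivery}
\liminf_{K\to\infty}\frac1K\sum_{k<K}b_n(k)\ge q_n .
\end{equation}
In \cite{GJ}, $b_n$ indicates that a packet reaches quality $Q_{\min}$. This indicator is concave when one timeslot suffices. The surrogate $\min(1,Q_n/Q_{\min})$ proposed there is always concave. Corollary~\ref{cor:floor} treats the general indicator.

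\subsection{Bandwidth Sharing Model}

The nonnegative integers $S_r^{j\to i}(k)$ satisfy $\sum_iS_r^{j\to i}(k)=T$. Operator $i$ holds $x_r^i(k)=\sum_jS_r^{j\to i}(k)$ timeslots and allots them freely among its clients in region $r$. We call $(x_r^i)_i$ the \emph{split}. We impose the sharing constraint of \cite{GJ} with zero tolerance: for all $i,j$,
\begin{equation}\label{eq:balance}
\lim_{K\to\infty}\frac1K\sum_{k<K}\sum_r\big(S_r^{j\to i}(k)-S_r^{i\to j}(k)\big)=0 .
\end{equation}

After seeing the current states of its own clients, any operator may call a \emph{renegotiation} in a region. The operators then exchange information and may change $S_r$, starting with the current period. In all other periods they send no messages and $S_r$ stays fixed. The \emph{renegotiation rate} $\rho_r$ is the limit superior of the fraction of periods with a renegotiation in region $r$.

\subsection{Dynamic and Static Benchmarks}

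A \emph{performance vector} $v=(\bar Q_n,\bar b_n,\bar x_i)$ lists the means of $Q_n$, $b_n$ and $\sum_rx_r^i$. Put $U(v)=\sum_n\bar Q_n$. Call $v$ \emph{admissible} if $\bar b_n\ge q_n$ for all $n$ and $\bar x_i=RT$ for all $i$. These conditions are necessary for \eqref{eq:delivery} and \eqref{eq:balance}.

Let $\mathcal D$ be the set of vectors obtained under $\pi$ when splits and allotments are randomized functions of the current joint state. Let $\mathcal S\subseteq\mathcal D$ be the set obtained when the splits are drawn independently of the state, while allotments may still depend on it. Both sets are polytopes. Let $\Ud$ and $\Us$ be the maxima of $U(v)$ over their admissible vectors.

By the ergodic theorem, the limiting state--action frequencies of any policy almost surely have state marginal $\pi$. Hence no policy satisfying \eqref{eq:delivery} and \eqref{eq:balance} exceeds $\Ud$, even if it knows the future and renegotiates in every period.

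\section{Online Lease and Recall Policy}\label{sec:policy}

Fix $\eps\in(0,1)$. Let $L$ be the largest nonnegative integer with
\begin{equation}\label{eq:L}
2^L\le \frac{c_0\,\eps^2}{\gamma\log(2m)},
\end{equation}
or $L=0$ if there is none. The absolute constant $c_0$ is fixed in the Appendix. Put $H_\ell=2^{L-\ell}$ for $0\le\ell\le L$. A \emph{frame} consists of $H_0$ periods, and \emph{epoch} $\nu=1,2,\dots$ consists of $\nu$ frames.

\textbf{Debts:} Delivery debts $\delta_n$ and sharing debts $\sigma_i$ start at zero. At the end of each epoch they are updated by
\begin{align}
\delta_n&\leftarrow\Big[\delta_n+\sum_k\big(q_n-b_n(k)\big)\Big]^+,\label{eq:debt1}\\
\sigma_i&\leftarrow\sigma_i+\sum_k\Big(\sum_rx_r^i(k)-RT\Big),\label{eq:debt2}
\end{align}
where $k$ runs over the epoch. During epoch $\nu$, a client $n$ of operator $i$ has the concave weighted reward
\[
u_n(\tau,s)=V_\nu Q_n(\tau,s)+\delta_nb_n(\tau,s)-\sigma_i\tau,
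\]
where $V_\nu=\nu^{11/6}$. In each region, each operator has a one-state dummy client with $Q_n=b_n=q_n=0$, which takes its idle timeslots.

Let $\hat\pi$ be the product of the clients' empirical state distributions before the epoch, with one added to every count. Hats denote quantities computed under $\hat\pi$. The remaining definitions refer to one region and one epoch.

\textbf{Books:} Sort the increments $u_n(\tau,X_n(k))-u_n(\tau-1,X_n(k))$ of all clients of operator $i$ as $\mu_i(1)\ge\mu_i(2)\ge\cdots$. With $x$ timeslots, the operator's best weighted reward $W_i(x,k)$ is obtained by taking the $x$ largest increments. The \emph{base split} $x_0$ maximizes $\hat\E\sum_iW_i(x^i,k)$. The \emph{bids} and \emph{asks} of operator $i$ are
\[
\beta_i(t)=\mu_i(x_0^i+t),\quad \alpha_i(t)=\mu_i(x_0^i+1-t),\quad t\ge1,
\]
with $\beta_i(t)=-\infty$ and $\alpha_i(t)=+\infty$ past the ends of the list. Together these lists form the \emph{book} of period $k$.

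A \emph{trade} consists of integers $y_i^+,y_i^-\ge0$ with $\sum_iy_i^+=\sum_iy_i^-$. It gives the split $x_0+y^+-y^-$, and its \emph{value} in a book is
\[
\sum_i\Big[\sum_{t\le y_i^+}\beta_i(t)-\sum_{t\le y_i^-}\alpha_i(t)\Big].
\]
Let $\beta(1)\ge\beta(2)\ge\cdots$ and $\alpha(1)\le\alpha(2)\le\cdots$ be the merged lists of all operators. The \emph{gain} of the book is the largest value of a trade, namely $\sum_t(\beta(t)-\alpha(t))^+$. Write $g(k)$ for the gain in period $k$, and put $\hat G=\hat\E g(k)$.

\textbf{Rare states:} For $p\in\mathbb R$, let $B_i(p,k)$ be the number of bids of operator $i$ above $p$. Let $A_i(p,k)$ be the number of its asks at or below $p$. We call each process $B_i(p,\cdot)$ or $A_i(p,\cdot)$ an \emph{item}. The \emph{level} of an item $Y$ is the largest $\ell\in\{1,\dots,L\}$ with
\begin{equation}\label{eq:level}
\hat\Prob\{Y(k)>0\}\le4^{-\ell}/(4m),
\end{equation}
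or $0$ if there is none. Let $J(k)$ be the highest level of an item that is positive in period $k$, or $0$ if there is none.

\textbf{Leases:} Number the periods of a frame from $0$, and let $d(k)$ be the least $\ell$ such that $H_\ell$ divides $k$. The policy divides each frame into leases. During a lease, the \emph{cautious book} records the lowest value of each $\beta_i(t)$ and the highest value of each $\alpha_i(t)$ since the lease began, including the current period.

\medskip\noindent\rule{\columnwidth}{0.4pt}
\centerline{\textbf{Online Lease and Recall Policy}}
\noindent\rule{\columnwidth}{0.4pt}

\noindent Every frame opens with a renegotiation. If $\hat G=0$, the region keeps the split $x_0$ and performs only Step 4. Otherwise it does the following in period $k$. Ties are broken by a fixed rule.
\begin{enumerate}
\item \emph{New lease.} If $J(k)\ge d(k)$, or if the term of the current lease has run out, renegotiate and begin a new lease. With $\ell=\max(J(k),d(k))$, its \emph{term} is $[k,k+H_\ell)$ and its \emph{tolerance} is
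\begin{equation}\label{eq:tol}
a=a_\ell=2^\ell\eps\hat G/(64m).
\end{equation}
\item \emph{Recall.} Otherwise, operator $i$ checks the current trade in the cautious book. It calls a renegotiation if, since the last one, $\sum_{t\le y_i^+}\beta_i(t)$ has fallen by more than $a$ or $\sum_{t\le y_i^-}\alpha_i(t)$ has risen by more than $a$. The lease continues.
\item \emph{Trade.} At each renegotiation, use the cautious book. Let $c_i^+$ and $c_i^-$ be the largest positive integers with
\begin{align*}
\textstyle\sum_{t\ge c_i^+}(\beta_i(t)-\alpha(t))^+&\ge a,\\
\textstyle\sum_{t\ge c_i^-}(\beta(t)-\alpha_i(t))^+&\ge a,
\end{align*}
taking $0$ where none exists. Adopt a trade of largest value subject to $y_i^\pm\le c_i^\pm$.
\item \emph{Allotment.} Each operator allots the timeslots it holds to its largest current increments.
\end{enumerate}
To realize a split, line up the $mT$ timeslots by owner. The order of the owners is a uniformly random cyclic shift, drawn afresh for each frame. Operator 1 takes the first $x^1$ timeslots, operator 2 the next $x^2$, and so on.

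\noindent\rule{\columnwidth}{0.4pt}\medskip

Both triggers are local. The condition $J(k)\ge d(k)$ holds exactly when it holds for the items of some single operator, and a recall uses only the caller's own lists.

\subsection{Optimality}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider the model of Section~\ref{sec:model}, with concave rewards and independent clients satisfying \eqref{eq:slow}. Let $v^*$ be any admissible vector in $(1-\eps)\mathcal D+\eps\mathcal S$. Then, almost surely, the policy satisfies \eqref{eq:delivery} and \eqref{eq:balance}, attains $U\ge U(v^*)$, and has
\begin{equation}\label{eq:rate}
\rho_r\le C\,m^2\log(2m)\,\frac{\gamma}{\eps^2}\quad\text{in every region } r.
\end{equation}
In particular, if $\mathcal S$ contains an admissible vector, then
\begin{equation}\label{eq:gain}
U-\Us\ge(1-\eps)(\Ud-\Us).
\end{equation}
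\end{theorem}

The policy uses neither $v^*$ nor the transition matrices. The guarantee can also be given client by client. Take any $v\in\mathcal D$ with all $\bar x_i=RT$, and any vector $v^0$ achievable without sharing. Setting $b_n=Q_n$ and $q_n=(1-\eps)\bar Q_n(v)+\eps\bar Q_n(v^0)$ gives \emph{every} client a fraction $1-\eps$ of its own gain, at the rate \eqref{eq:rate}.

All-or-nothing delivery can be handled with some additional capacity.

\begin{corollary}\label{cor:floor}
Suppose instead that each $b_n(\cdot,s)$ is zero or equals $\one\{\tau\ge\tau_n(s)\}$, where $1\le\tau_n(s)\le\tau_{\max}\le mT$. Give each operator $\tau_{\max}-1$ spare private timeslots per region and period, which are not available to the benchmarks $\mathcal D$ and $\mathcal S$. Then a variant of the policy satisfies the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

\section{Performance Limits}\label{sec:limits}

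Call a causal policy \emph{scheduled} if it decides whether to renegotiate in period $k$ before the states of period $k$ are observed. Periodic policies are scheduled.

\begin{theorem}\label{thm:limits}
Let $0<\gamma\le1/4$. Each of the following holds for some instance with two operators, one region, and independent clients that have at most two states and satisfy \eqref{eq:slow}.
\begin{enumerate}
\item[(a)] Given $0<\eps\le1/12$, rewards are concave, and every policy achieving \eqref{eq:gain} almost surely has renegotiation rate at least $\frac1{640}\min(1,\gamma/\eps^2)$, even if it knows the future.
\item[(b)] Rewards are concave, and for every scheduled policy and every horizon, the expected average total QoE is at most $\Us+2\rho(\Ud-\Us)$. Here $\rho$ is the expected fraction of periods with a renegotiation, and $\Ud>\Us$.
\item[(c)] Delivery rewards are as in Corollary~\ref{cor:floor} with $\tau_{\max}=2$, there are no spare timeslots, and $\frac9{10}\mathcal D+\frac1{10}\mathcal S$ contains an admissible vector. Yet every policy satisfying \eqref{eq:delivery} almost surely has renegotiation rate at least $1/20$.
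\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and part (a), the worst-case rate for two operators is $\Theta(\min(1,\gamma/\eps^2))$ in this range of $\gamma$ and $\eps$. By part (b), a scheduled policy may have to renegotiate in a quarter of all periods to keep half of the gain, however slow the clients are. Part (c) shows that concavity cannot simply be dropped.

\section{Conclusion}\label{sec:conclusion}

With concave rewards, independent Markov clients and immediate recalls, a fixed number of operators can keep a fraction $1-\eps$ of the gain of dynamic sharing using $O(\eps^{-2})$ renegotiations per $1/\gamma$ periods. This holds for any number of clients, and the order is optimal in the worst case for two operators.

Our constants are large, and the guarantees concern long-run averages. We do not know the best dependence on $m$. We also count renegotiations rather than the bits they carry, and we leave strategic operators aside.

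\begin{thebibliography}{99}
\bibitem{GJ} S.~A. George and V.~Joseph, ``Maximizing real-time video QoE via bandwidth sharing under Markovian setting,'' arXiv:2401.10681, 2024.
\bibitem{ABS} S.~A. George and V.~Joseph, ``Adaptive bandwidth sharing for optimizing QoE of real-time video,'' arXiv:2506.09197, 2025.
\bibitem{ICC} S.~A. George and V.~Joseph, ``Optimizing bandwidth sharing for real-time traffic in wireless networks,'' in \emph{Proc. IEEE ICC}, 2023.
\bibitem{HBK} I.-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{GNT} L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol.~1, 2006.
\bibitem{TGH} F.~Teng, D.~Guo, and M.~L. Honig, ``Sharing of unlicensed spectrum by strategic operators,'' arXiv:1408.2572, 2014.
\bibitem{RCBR} M.~Grossglauser, S.~Keshav, and D.~Tse, ``RCBR: A simple and efficient service for multiple time-scale traffic,'' \emph{IEEE/ACM Trans. Netw.}, vol.~5, 1997.
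\bibitem{BMS} A.~Bar-Noy, Y.~Mansour, and B.~Schieber, ``Competitive dynamic bandwidth allocation,'' in \emph{Proc. ACM PODC}, 1998.
\bibitem{slice} C.~M\'arquez, M.~Gramaglia, M.~Fiore, A.~Banchs, and X.~Costa-P\'erez, ``How should I slice my network? A multi-service empirical evaluation of resource sharing efficiency,'' in \emph{Proc. ACM MobiCom}, 2018.
\bibitem{LST} T.~Lykouris, V.~Syrgkanis, and \'E.~Tardos, ``Learning and efficiency in games with dynamic population,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\bibitem{AB} K.~J. \AA str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE CDC}, 2002.
\bibitem{CMY} G.~Cormode, S.~Muthukrishnan, and K.~Yi, ``Algorithms for distributed functional monitoring,'' in \emph{Proc. ACM-SIAM SODA}, 2008.
\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm, ``Noise sensitivity of Boolean functions and applications to percolation,'' \emph{Publ. Math. IH\'ES}, vol.~90, 1999.
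\bibitem{Peres} Y.~Peres, ``Noise stability of weighted majority,'' arXiv:math/0412377, 2004.
\bibitem{OD} R.~O'Donnell, ``Computational applications of noise sensitivity,'' Ph.D. dissertation, MIT, 2003.
\bibitem{KK} N.~Keller and O.~Klein, ``Biased halfspaces, noise sensitivity, and local Chernoff inequalities,'' \emph{Discrete Analysis}, 2019.
\bibitem{Esseen} C.-G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9, 1968.
\bibitem{GO} P.~W. Glynn and D.~Ormoneit, ``Hoeffding's inequality for uniformly ergodic Markov chains,'' \emph{Statist. Probab. Lett.}, vol.~56, 2002.
\end{thebibliography}

\onecolumn
\appendix

Lemmas~\ref{lem:transfer}--\ref{lem:stable} establish the stability inequality. Lemmas~\ref{lem:agg}--\ref{lem:frame} apply it to one frame of the policy. The theorems are proved afterwards.

\subsection{Notation and simplifications}

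In Lemmas~\ref{lem:transfer}--\ref{lem:stable}, the $f_n$ are arbitrary real functions on the clients' state spaces, and
\[
Z(k)=\sum_nf_n(X_n(k)),\qquad Z=Z(0),\qquad P_+=\Prob\{Z>0\}>0,\qquad \lambda=\sqrt{\log(e/P_+)} .
\]
Fix $\kappa\ge0$, and put $\psi(z)=\min(z^+,\kappa)$ and $w=\E\psi(Z)$. The function $\psi$ is nonnegative, nondecreasing and subadditive on $\mathbb R$. Let $\mathrm{med}_n$ be a median of $f_n(X_n(0))$, and define
\[
\Gamma(\theta)=\E[\psi(Z)-\psi(Z-\theta)]\quad(\theta\ge0),\qquad
\Lambda(\theta)=\sum_n\E\min\Big(1,\frac{(f_n(X_n(0))-\mathrm{med}_n)^2}{\theta^2}\Big)\quad(\theta>0).
\]
The symbols $C_1,C_2,\dots$ denote absolute constants.

For any book, let $B_i(p)$ and $A_i(p)$ be its bid and ask counts, and put $B=\sum_iB_i$ and $A=\sum_iA_i$. The number of $t$ with $\alpha(t)\le p<\beta(t)$ is $\min(B(p),A(p))$. Hence the gain of the book is
\begin{equation}\label{eq:area}
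\sum_t(\beta(t)-\alpha(t))^+=\int_{\mathbb R}\min(B(p),A(p))\,dp .
\end{equation}
The same identity holds for any sublists of bids and asks. The counts of a cautious book are the minima of $B_i(p,k)$ and $A_i(p,k)$ over the periods of the lease so far. For numbers $B'\le B$ and $A'\le A$ we will use
\begin{equation}\label{eq:two}
\min(B,A)-\min(B',A')\le[\min(B,A)-\min(B',A)]+[\min(B,A)-\min(B,A')] .
\end{equation}
This holds because the left side is the larger of the two brackets.

Let $Z_i(p,k)$ be the number of increments of operator $i$ that exceed $p$, minus $x_0^i$. Then $B_i(p,k)=Z_i(p,k)^+$ and $A_i(p,k)=(-Z_i(p,k))^+$. Thus \emph{every item has the form $Z(k)^+$} for suitable $f_n$, with the constant assigned to the dummy client. Moreover $B_i(p,k)A_i(p,k)=0$.

No bid of an operator exceeds any of its own asks. So a trade raises $\sum_iW_i$ above its value at $x_0$ by at least the trade's value in the current book. Equality holds if no operator is on both sides. In particular,
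\begin{equation}\label{eq:g}
g(k)=\max_x\sum_iW_i(x^i,k)-\sum_iW_i(x_0^i,k).
\end{equation}

\subsection{Intermediate results}

The first lemma says that weighting by $\psi(Z)$ can bias only a few blocks of clients appreciably, however heavy the tail of $Z$ is.

\begin{lemma}\label{lem:transfer}
Partition the clients into $M$ possibly empty blocks, and let $Y_1,\dots,Y_M$ be their contributions to $Z$. Let $h_j\in[0,1]$ be a function of $Y_j$, and put $D=\sum_j(h_j-\E h_j)$. Then
\begin{equation}\label{eq:T1}
\E[\psi(Z)|D|]\le6\lambda\sqrt M\,w .
\end{equation}
Consequently, with $\varphi_j(Y_j)=\E[\psi(Z)\mid Y_j]$,
\begin{equation}\label{eq:T2}
\sum_j\E|\varphi_j(Y_j)-w|\le12\lambda\sqrt M\,w .
\end{equation}
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,M\}$, write $Z_I$ and $D_I$ for the partial sums over $I$. Choose $z$ with $\Prob\{Z_I>z\}\le P_+/2\le\Prob\{Z_I\ge z\}$. If $Z>0$, then $Z_I>z$ or $Z_{I^c}>-z$, so $\Prob\{Z_{I^c}\ge-z\}\ge P_+/2$. By independence, $w\ge\E\psi(Z_I-z)\,\Prob\{Z_{I^c}\ge-z\}$, and likewise with the two parts exchanged. Hence
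\[
\E\psi(Z_I-z)\le2w/P_+,\qquad \E\psi(Z_{I^c}+z)\le2w/P_+ .
\]
Now $\psi(Z)\le\psi(Z_I-z)+\psi(Z_{I^c}+z)$. The first term is independent of $D_{I^c}$ and the second is independent of $D_I$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:split}
\E\big[\psi(Z);\,|D_I|>u/4,\ |D_{I^c}|>u/4\big]\le\frac{8w}{P_+}e^{-u^2/(8M)} .
\end{equation}

Let $u^2\ge8M$, fix an outcome with $|D|>u$, and choose $I$ uniformly at random. The second moment of $D_I-D_{I^c}$ is at most $M$. So with probability at least $1/2$ we have $|D_I-D_{I^c}|\le u/2$, in which case both $|D_I|$ and $|D_{I^c}|$ exceed $u/4$. Averaging \eqref{eq:split} over $I$ yields
\[
\E[\psi(Z);\,|D|>u]\le\frac{16w}{P_+}e^{-u^2/(8M)} .
\]
Integrate this over $u\ge u_0=\sqrt{8M\log(16/P_+)}$, and use the trivial bound $w$ for $u<u_0$. We get $\E[\psi(Z)|D|]\le(u_0+4M/u_0)w\le6\lambda\sqrt M\,w$.

For \eqref{eq:T2}, take $h_j=\one\{\varphi_j(Y_j)>w\}$. The left side of \eqref{eq:T2} then equals $2\E[\psi(Z)D]$.
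\end{proof}

\begin{lemma}[Esseen \cite{Esseen}]\label{lem:esseen}
Let $\xi_n$ be finitely many independent real random variables, with independent copies $\xi_n'$. For every $\theta>0$,
\[
\sup_z\Prob\Big\{z\le\sum_n\xi_n\le z+\theta\Big\}\le C_1\Big(\sum_n\E\min\big(1,(\xi_n-\xi_n')^2/\theta^2\big)\Big)^{-1/2}.
\]
\end{lemma}

Lemma~\ref{lem:transfer} turns this absolute bound into a relative one.

\begin{lemma}\label{lem:anti}
If $\Lambda(\theta)>0$, then $\Gamma(\theta)\le C_2\lambda w/\sqrt{\Lambda(\theta)}$.
\end{lemma}

\begin{proof}
For any random variable $\xi$ and any $t>0$, we have $\Prob\{|\xi-\xi'|\ge t\}\ge\frac12\Prob\{|\xi-\mathrm{med}\,\xi|\ge t\}$. So by Lemma~\ref{lem:esseen} there is a constant $C_3$ with the following property. If a block contributes at least $C_3$ to $\Lambda(\theta)$, then its sum $Y_j$ and an independent copy $Y_j'$ satisfy $\Prob\{|Y_j-Y_j'|\le\theta\}\le1/2$. By symmetry, $\Prob\{Y_j'\le Y_j-\theta\}\ge1/4$.

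Let $M=\lfloor\Lambda(\theta)/(C_3+1)\rfloor$. If $M=0$, the claim follows from $\Gamma\le w$. Otherwise, since each client contributes at most $1$, we can greedily partition the clients into $M$ such blocks. Put $Z^{(j)}=Z-Y_j+Y_j'$. Given $(Y_j,Y_j')$, the difference $\psi(Z)-\psi(Z^{(j)})$ does not change sign. Hence, by \eqref{eq:T2},
\[
\sum_j\E\big(\psi(Z)-\psi(Z^{(j)})\big)^+=\sum_j\E\big(\varphi_j(Y_j)-\varphi_j(Y_j')\big)^+\le\sum_j\E|\varphi_j(Y_j)-w|\le12\lambda\sqrt M\,w .
\]
Let $h_j=\Prob\{Y_j'\le Y_j-\theta\mid Y_j\}$, so that $\E h_j\ge1/4$. Since $0\le\psi(Z)-\psi(Z-\theta)\le\psi(Z)$, inequality \eqref{eq:T1} shows that the left side is at least
\[
\E\Big[\big(\psi(Z)-\psi(Z-\theta)\big)\sum_jh_j\Big]\ge\frac M4\Gamma(\theta)-6\lambda\sqrt M\,w .
\]
Thus $\Gamma(\theta)\le72\lambda w/\sqrt M$. Finally, $M\ge\Lambda(\theta)/(2C_3+2)$.
\end{proof}

\begin{lemma}[\textbf{Relative stability over a window}]\label{lem:stable}
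For every integer $H\ge1$,
\[
\E\min_{0\le k<H}\psi(Z(k))\ \ge\ \Big(1-C_4\sqrt{\gamma H\log(e/P_+)}\Big)\,\E\psi(Z(0)).
\]
\end{lemma}

\begin{proof}
We may assume that $\gamma H\le1$ and that some $f_n$ is not constant, so that $\Lambda>0$ everywhere. Put $M=\lfloor1/(\gamma H)\rfloor\ge1/(2\gamma H)$.

\emph{Step 1: isolating the moving clients.} By \eqref{eq:slow}, the transition matrix of client $n$ can be written as $(1-\gamma)I+\gamma P_n$, where $P_n$ is stochastic and preserves the stationary law. So the client has a clock that rings independently with probability $\gamma$ at each step, and it moves by $P_n$ when the clock rings. The clock rings during the window with probability at most $1/M$. Using extra coins, construct a random set $\mathcal C$ that contains every client whose clock rings, contains each client independently with probability $1/M$, and is independent of the initial states.

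Let $Y(k)=\sum_{n\in\mathcal C}f_n(X_n(k))$ and $Y'=\sum_{n\in\mathcal C}f_n(X_n')$, where the $X_n'$ are fresh independent stationary states. Given $\mathcal C$, the remainder $Z(k)-Y(k)$ is constant in $k$ and independent of the path $Y(\cdot)$. Define the nondecreasing function $\varphi(y)=\E[\psi(Z-Y(0)+y)\mid\mathcal C]$. Then
\begin{equation}\label{eq:phi}
\E\min_k\psi(Z(k))=\E\varphi\big(\min_kY(k)\big),\qquad \E[\varphi(Y(0)-\theta)\mid\mathcal C]=w-\Gamma(\theta)\quad(\theta\ge0).
\end{equation}

\emph{Step 2: reduction to $\Gamma$.} Let $c\le c'$ be the lower $1/2$- and $3/4$-quantiles of $Y(0)$ given $\mathcal C$. Since $\Prob\{Y(0)\le c\mid\mathcal C\}\ge1/2$,
\[
w-\varphi(c)\le2\E\big[(w-\varphi(Y(0)))^+\mid\mathcal C\big]=\E\big[|\varphi(Y(0))-w|\mid\mathcal C\big].
\]
Assign the clients independently and uniformly to $M$ blocks. Each block has the law of $\mathcal C$. Averaging \eqref{eq:T2} over this partition gives
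\begin{equation}\label{eq:median}
w-\E\varphi(c)\le12\lambda w/\sqrt M .
\end{equation}
For $u<c$ and $y\in[c,c']$, monotonicity gives $\varphi(c)-\varphi(u)\le\varphi(y)-\varphi(y-(c'-u))$. Given $\mathcal C$, each of the events $\{c\le Y(0)\le c'\}$ and $\{Y'\ge c'\}$ has probability at least $1/4$. As $\Gamma$ is nondecreasing, \eqref{eq:phi} yields
\[
\varphi(c)-\varphi(u)\le4\Gamma(c'-u)\le16\,\E\big[\Gamma((Y'-u)^+)\mid\mathcal C\big].
\]
The inequality between the outer terms is trivial for $u\ge c$. Given $\mathcal C$, the variable $Y'$ is independent of $Y(\cdot)$, so we may substitute $u=\min_kY(k)$. Together with \eqref{eq:median}, this gives
\begin{equation}\label{eq:reduce}
w-\E\min_k\psi(Z(k))\le\frac{12\lambda w}{\sqrt M}+16\,\E\Gamma(\Delta),\qquad\text{where } \Delta=\max_k\,(Y'-Y(k))^+ .
\end{equation}

\emph{Step 3: the tail of $\Delta$.} We claim that for all $\theta>0$,
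\begin{equation}\label{eq:tail}
\Prob\{\Delta>\theta\}\le67\Lambda(\theta)/M .
\end{equation}
Write $\Lambda=\Lambda(\theta)$. Let $\tilde f_n$ be $f_n-\mathrm{med}_n$ clipped to $[-\theta,\theta]$, and put $\tilde Z(k)=\sum_n\tilde f_n(X_n(k))$. Then $\sum_n\E\tilde f_n^2=\theta^2\Lambda$. Call a state \emph{large} if clipping changes its value. The stationary probabilities of the large states, summed over all clients, total at most $\Lambda$.

Consider the event that some $n\in\mathcal C$ has $X_n(0)$ or $X_n'$ large, or that some ring leads to a large state. Its probability is at most $(2/M+\gamma H)\Lambda\le3\Lambda/M$. Outside this event,
\begin{equation}\label{eq:clipped}
Y'-Y(k)=\sum_n\one\{n\in\mathcal C\}\big[\tilde f_n(X_n')-\tilde f_n(X_n(0))\big]-\big[\tilde Z(k)-\tilde Z(0)\big].
\end{equation}
The sum has independent centred terms, so its second moment is at most $2\theta^2\Lambda/M$. By stationarity, $\tilde Z(k+1)-\tilde Z(k)$ is also a sum of independent centred terms, and its second moment is at most $4\gamma\theta^2\Lambda$. Its conditional mean given the states up to time $k$ is $\gamma\sum_n(P_n\tilde f_n-\tilde f_n)(X_n(k))$. For the same reason, this has second moment at most $4\gamma^2\theta^2\Lambda$.

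Split $\tilde Z(k)-\tilde Z(0)$ into a martingale and the sum of these conditional means. Doob's inequality and the triangle inequality give
\[
\Big\|\max_{k<H}|\tilde Z(k)-\tilde Z(0)|\Big\|_2\le4\theta\sqrt{\gamma H\Lambda}+2\gamma H\theta\sqrt\Lambda\le6\theta\sqrt{\Lambda/M}.
\]
So the largest absolute value of the right side of \eqref{eq:clipped} has $L^2$ norm at most $8\theta\sqrt{\Lambda/M}$. Chebyshev's inequality proves \eqref{eq:tail}.

\emph{Step 4: integration.} Let $\Xi=\Lambda(\Delta)^{-1/2}$ if $\Delta>0$, and $\Xi=0$ otherwise. The function $\Lambda$ is continuous, nonincreasing and tends to zero. Hence for $u>0$ the set $\{\theta>0:\Lambda(\theta)<u^{-2}\}$ is an interval $(\theta_u,\infty)$. Letting $\theta\downarrow\theta_u$ in \eqref{eq:tail} gives $\Prob\{\Xi>u\}\le67/(Mu^2)$, and so $\E\Xi\le2\sqrt{67/M}$. By Lemma~\ref{lem:anti} and $\Gamma(0)=0$, we have $\E\Gamma(\Delta)\le C_2\lambda w\,\E\Xi$. Substituting this in \eqref{eq:reduce} and using $1/M\le2\gamma H$ completes the proof.
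\end{proof}

The next lemma passes from single items to the volume that can be traded.

\begin{lemma}\label{lem:agg}
Let the bounded random vectors $(B_i,A_i,B_i',A_i')$ be independent across $i$, with $0\le B_i'\le B_i$, $0\le A_i'\le A_i$ and $B_iA_i=0$. Suppose that for all $i$ and all $\kappa\ge0$,
\[
\E\min(B_i',\kappa)\ge(1-\eta)\E\min(B_i,\kappa),\qquad \E\min(A_i',\kappa)\ge(1-\eta)\E\min(A_i,\kappa).
\]
Then the sums over $i$ satisfy $\E\min(B',A')\ge(1-2\eta)\E\min(B,A)$.
\end{lemma}

\begin{proof}
By \eqref{eq:two} and symmetry, it suffices to show that $\E[\min(B,A)-\min(B',A)]\le\eta\,\E\min(B,A)$. Put $\kappa_i=(A-A_i-\sum_{j<i}B_j)^+$, which is independent of the $i$th vector. Since $A_i=0$ whenever $B_i>0$, we have $\sum_i\min(B_i,\kappa_i)=\min(B,A)$.

Replace $B_i$ by $B_i'$ in the order $i=m,\dots,1$. The step for $i$ lowers the minimum by $\min(B_i,\kappa)-\min(B_i',\kappa)$, where $\kappa=(\kappa_i-\sum_{j>i}B_j')^+$. This difference is nondecreasing in $\kappa$, so it is at most $\min(B_i,\kappa_i)-\min(B_i',\kappa_i)$. Conditioning on $\kappa_i$ bounds the mean of the latter by $\eta\,\E\min(B_i,\kappa_i)$. Now sum over $i$.
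\end{proof}

Recalls are paid for by the following potential of a book:
\[
\Phi=\sum_i\sum_t\big[(\beta_i(t)-\alpha(t))^++(\beta(t)-\alpha_i(t))^+\big]=\sum_i\int_{\mathbb R}\big[\min(B_i,A)+\min(B,A_i)\big]\,dp .
\]
For the cautious book, the gain and each term of $\Phi$ are nonincreasing during a lease.

\begin{lemma}\label{lem:lease}
Consider a lease with tolerance $a>0$.
\begin{enumerate}
\item[(i)] In each period, $\sum_iW_i(x^i(k),k)-\sum_iW_i(x_0^i,k)$ is at least the gain of the cautious book minus $4ma$.
\item[(ii)] At each recall, the potential of the cautious book has fallen by at least $a$ since the previous renegotiation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At a renegotiation, let $B_i'=\min(B_i,c_i^+)$ and $A_i'=\min(A_i,c_i^-)$. By \eqref{eq:area}, the adopted trade has value $\int\min(B',A')\,dp$. Concavity of $z\mapsto\min(z,A)$ and the maximality of $c_i^+$ give
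\[
\int[\min(B,A)-\min(B',A)]\,dp\le\sum_i\int[\min(B_i,A)-\min(B_i',A)]\,dp=\sum_i\sum_{t>c_i^+}(\beta_i(t)-\alpha(t))^+\le ma .
\]
The same bound holds for asks. By \eqref{eq:two}, the value of the trade is within $2ma$ of the gain of the cautious book. Until the next renegotiation, its cautious value falls by at most $2ma$, and the gain of the cautious book does not rise. Its value in the current book is at least its cautious value.

(ii) Suppose that the bids of operator $i$ cause the recall; the case of asks is symmetric. Let $\beta_i$ and $\alpha$ be the cautious lists at the previous renegotiation, let $\beta_i'\le\beta_i$ be the present cautious bids, and put $y=y_i^+\ge1$. Cautious asks only rise, so it suffices to show that
\[
\sum_t(\beta_i(t)-\alpha(t))^+-\sum_t(\beta_i'(t)-\alpha(t))^+\ge a .
\]
If $\beta_i'(y)\ge\alpha(y)$, then $\beta_i'(t)\ge\alpha(t)$ for all $t\le y$. The left side is then at least $\sum_{t\le y}(\beta_i(t)-\beta_i'(t))>a$. Otherwise all terms with $t\ge y$ vanish in the second sum. In the first sum these terms total at least $a$, because $y\le c_i^+$.
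\end{proof}

We now fix $c_0$. Put $\eta_\ell=C_4\sqrt{\gamma H_\ell\log(32em4^\ell)}$ for $\ell<L$, and $\eta_L=0$. Since $H_\ell=2^{-\ell}H_0$, we have $\sum_\ell\eta_\ell\le C_5\sqrt{\gamma H_0\log(2m)}$, and the sum is zero when $L=0$. With $c_0=(4C_5)^{-2}$, the choice \eqref{eq:L} gives
\begin{equation}\label{eq:eta}
\sum_{\ell=0}^L\eta_\ell\le\frac\eps4,\qquad \frac1{H_0}\le\frac{2\gamma\log(2m)}{c_0\eps^2}.
\end{equation}

\begin{lemma}\label{lem:frame}
Fix the weights and an estimate $\hat\pi$ with $\pi/2\le\hat\pi\le2\pi$. Run one frame of the policy in one region on a stationary path, and put $G=\E g(0)$. Then the expected number of renegotiations is at most $4+128m^2$, and
\[
\frac1{H_0}\E\sum_{k<H_0}\Big[\sum_iW_i(x^i(k),k)-\sum_iW_i(x_0^i,k)\Big]\ge(1-\eps)G .
\]
\end{lemma}

\begin{proof}
Since $g\ge0$, we have $G/2\le\hat G\le2G$. The case $\hat G=0$ is trivial, so assume $\hat G>0$.

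For a fixed operator, the events $\{B_i(p,k)>0\}$ are nested in $p$, and so are the events $\{A_i(p,k)>0\}$. Hence for $\ell\ge1$ the event $\{J(k)\ge\ell\}$ is a union of at most $2m$ events satisfying \eqref{eq:level}. It follows that
\begin{equation}\label{eq:J}
\Prob\{J(k)\ge\ell\}\le4^{-\ell}.
\end{equation}
Call $[k,k+H_\ell)$ an \emph{$\ell$-interval} if $H_\ell$ divides $k$. A frame contains $2^\ell$ of them. If $\ell<L$, an item $Y$ of level at most $\ell$ is positive with probability greater than $4^{-\ell}/(32m)$. By Lemma~\ref{lem:stable} and stationarity, for every $\ell$-interval $I$, every $k\in I$ and every $\kappa\ge0$,
\begin{equation}\label{eq:item}
\E\min\Big(\min_{k'\in I}Y(k'),\kappa\Big)\ge(1-\eta_\ell)\,\E\min(Y(k),\kappa).
\end{equation}
For $\ell=L$ this holds for all items, because $I$ is a single period.

\emph{Number of leases.} Call $k$ \emph{flagged} if $J(k)\ge d(k)$. Period $0$ is flagged. The term of a lease begun at a flagged $k$ ends at a multiple of $H_{J(k)}$. A lease begun at an unflagged $k'$ starts at an odd multiple of $H_{d(k')}$, so its term ends at a multiple of $H_{d(k')-1}$. Thus $d$ decreases strictly along consecutive unflagged starts, and at most $J(k)$ of them follow a flagged $k$. Exactly $2^\ell$ periods have $d(k)\le\ell$. By stationarity and \eqref{eq:J}, the expected number of leases is at most
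\[
\sum_{k<H_0}\E\big[(1+J(k))\one\{J(k)\ge d(k)\}\big]=\E\big[(1+J(0))2^{J(0)}\big]\le\sum_{\ell\ge0}(1+\ell)2^{-\ell}=4 .
\]

\emph{Gain.} Fix $k$. For an item $Y$ of level $\ell$, let $Y'$ be its minimum over the $\ell$-interval containing $k$. If $Y'>0$, then the first period of that interval is flagged, so the lease in force at $k$ began inside the interval. Therefore the cautious count of the item at $k$ is always at least $Y'$.

Each $Y'$ depends only on the clients of one operator. Apply Lemma~\ref{lem:agg} at each price $p$, using \eqref{eq:item} and $\eta_\ell\le\eps/4$, and integrate by \eqref{eq:area}. This shows that the cautious book at $k$ has expected gain at least $(1-\eps/2)G$. By Lemma~\ref{lem:lease}(i), the further loss over a whole lease is at most $4ma_\ell H_\ell=\eps\hat GH_0/16\le\eps GH_0/8$. The expected number of leases is at most four, so the bound on the gain follows.

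\emph{Number of recalls.} Fix an $\ell$-interval $I$ with first period $k$, and replace all items of level above $\ell$ by zero. Evaluate the integral formula for $\Phi$ twice: with the values of the items at $k$, and with their minima over $I$. Let $D_I\ge0$ be the difference. Each of the $2m$ integrals has mean at most $G$ at time $k$. Lemma~\ref{lem:agg} applies to each integrand, with the absent items set to zero. By \eqref{eq:item}, we get $\E D_I\le4m\eta_\ell G$.

If a lease has term $I$, then $J(k)\le\ell$, so the replaced items and their minima were already zero. The potential of the cautious book then falls by at most $D_I$ during the lease, even if the lease ends early. By Lemma~\ref{lem:lease}(ii), the lease has at most $D_I/a_\ell$ recalls. Distinct leases have distinct terms. Summing over all intervals and using \eqref{eq:tol} and \eqref{eq:eta}, the expected number of recalls is at most
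\[
\sum_{\ell=0}^L2^\ell\,\frac{4m\eta_\ell G}{a_\ell}=\frac{256m^2G}{\eps\hat G}\sum_{\ell=0}^L\eta_\ell\le128m^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

In this subsection, the constants in $O(\cdot)$ may depend on the instance, on $\eps$ and on the sample path, but not on $\nu$.

Every client has a positive holding probability in every state, so the joint chain is irreducible and aperiodic. The joint paths of successive frames therefore form a stationary, irreducible, aperiodic finite chain. For such a chain, an empirical frequency over $\nu$ steps deviates from its mean by more than $\nu^{-1/3}$ with probability at most $\exp(-\Omega(\nu^{1/3}))$ \cite{GO}. By the Borel--Cantelli lemma, almost surely the empirical law of the frame paths of epoch $\nu$ is within $O(\nu^{-1/3})$ of the stationary law. Hence also $\hat\pi=\pi+O(\nu^{-1/3})$, and Lemma~\ref{lem:frame} applies in all late epochs.

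Within an epoch, the splits, allotments and renegotiation times of a frame are one fixed function of the frame's path. These outputs are bounded uniformly in $\nu$. So their averages over epoch $\nu$ differ by $O(\nu^{-1/3})$ from the stationary means of that function. Lemma~\ref{lem:frame} gives $\rho_r\le(4+128m^2)/H_0$, and \eqref{eq:eta} then gives \eqref{eq:rate}.

Let $v_\nu$ be the average performance vector of epoch $\nu$. With the debts of that epoch, put
\[
F_\nu(v)=V_\nu U(v)+\sum_n\delta_n\bar b_n-\sum_i\sigma_i\bar x_i .
\]
All coefficients are $O(\nu^2)$. The base splits are optimal under $\hat\pi$, so under $\pi$ their value is at least $\max_{\mathcal S}F_\nu-O(\nu^{5/3})$. By \eqref{eq:g}, adding the gains $G$ of all regions to their value gives $\max_{\mathcal D}F_\nu$. Lemma~\ref{lem:frame} therefore yields
\begin{equation}\label{eq:F}
F_\nu(v_\nu)\ge(1-\eps)\max_{\mathcal D}F_\nu+\eps\max_{\mathcal S}F_\nu-O(\nu^{5/3})\ge F_\nu(v^*)-O(\nu^{5/3}).
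\end{equation}

Let $\Psi_\nu=\frac12(\sum_n\delta_n^2+\sum_i\sigma_i^2)$ at the start of epoch $\nu$. Squaring \eqref{eq:debt1} and \eqref{eq:debt2}, and then using \eqref{eq:F} and the admissibility of $v^*$, we obtain
\begin{align}
\Psi_{\nu+1}-\Psi_\nu&\le\nu H_0\Big[\sum_n\delta_n\big(q_n-\bar b_n(v_\nu)\big)+\sum_i\sigma_i\big(\bar x_i(v_\nu)-RT\big)\Big]+O(\nu^2)\nonumber\\
&\le\nu H_0V_\nu\big(U(v_\nu)-U(v^*)\big)+O(\nu^{8/3}).\label{eq:drift}
\end{align}
The right side is $O(\nu^{17/6})$, so $\Psi_\nu=O(\nu^{23/6})$ and all debts are $o(\nu^2)$. Epoch $\nu$ starts at time $\Theta(\nu^2)$ and has length $O(\nu)$. Since $\delta_n$ is at least the cumulative shortfall of client $n$, this proves \eqref{eq:delivery}. It also shows that the time average of $\sum_rx_r^i(k)$ tends to $RT$.

Next divide \eqref{eq:drift} by $V_\nu$ and sum over $\nu\le\nu'$. Summation by parts shows that the left side is nonnegative, because $\Psi_1=0$, $\Psi_\nu\ge0$ and $V_\nu$ is increasing. Hence
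\[
\sum_{\nu\le\nu'}\nu H_0\big(U(v_\nu)-U(v^*)\big)\ge-O\big((\nu')^{11/6}\big),
\]
which gives $U\ge U(v^*)$.

The splits do not depend on the cyclic shifts, and each position in the line has a uniformly random owner. Given the splits, $S_r^{j\to i}(k)$ therefore has mean $x_r^i(k)/m$, and different frames are independent. By the strong law of large numbers, the time average of $\sum_rS_r^{j\to i}(k)$ tends to $RT/m$ for all $i$ and $j$. This proves \eqref{eq:balance}.

For \eqref{eq:gain}, let $v^*$ be the mixture, with weights $1-\eps$ and $\eps$, of admissible vectors attaining $\Ud$ and $\Us$. \qed

\subsection{Proof of Corollary \ref{cor:floor}}

Run the policy with each function $V_\nu Q_n(\cdot,s)+\delta_nb_n(\cdot,s)$ replaced by its least concave majorant on $\{0,\dots,mT\}$. The majorant is nondecreasing. It agrees with the original function at $\tau=0$ and at its own break points. It also agrees for $\tau\ge\tau_n(s)$, since $V_\nu Q_n+\delta_n$ is a concave majorant that is exact there.

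In Step 4, let each operator serve tied increments client by client. Then at most one of its clients receives an amount $\tau$ at which the two functions differ, and that client has $1\le\tau<\tau_n(s)$. Raise its allotment to $\tau_n(s)$ with the spare timeslots, which are not counted in $x_r^i$.

The true weighted reward is now at least the concavified one. The concavified dynamic and static optima are at least the true ones. So \eqref{eq:F} still holds, and the rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

A \emph{switching} client flips between on and off with probability $\gamma$ per period, and earns nothing when off. A \emph{permanent} client has one state. In (a) and (b), take $b_n=q_n=0$.

(a) Let $N$ be even and $T=N/2$. Operator 1 has $N$ switching clients with quality $2\min(\tau,1)$, of which $N(k)$ are on in period $k$. Operator 2 has one permanent client with quality $\tau$. If operator 1 holds $x$ timeslots, the best total quality is $N+N(k)-|x-N(k)|$. The rule $x=N(k)$ is admissible, so $\Ud=3N/2$. Comparing with $x=T$ gives $\Ud-\Us\le\E|N(k)-N/2|\le\sqrt N/2$. Thus \eqref{eq:gain} forces the upper time average of $|x(k)-N(k)|$ to be at most $\eps\sqrt N/2$.

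Let $h=\lfloor32\eps^2/\gamma\rfloor+1$, so that $\gamma h\le1/2$. A switching client differs at times $k$ and $k+h$ with probability
\[
\vartheta=\tfrac12\big(1-(1-2\gamma)^h\big)\ge\gamma h/2>16\eps^2 .
\]
For large $N$, the central limit theorem gives $\Prob\{|N(k+h)-N(k)|\ge\sqrt{N\vartheta}/2\}>0.6$. By the ergodic theorem, this event almost surely occurs for more than a fraction $0.6$ of all $k$.

Suppose that the renegotiation rate is at most $1/(10h)$. Then for at least half of all $k$, the event occurs and $x(k)=x(k+h)$. For these $k$,
\[
|x(k)-N(k)|+|x(k+h)-N(k+h)|\ge\sqrt{N\vartheta}/2 .
\]
So the time average of $|x(k)-N(k)|$ is at least $\sqrt{N\vartheta}/8>\eps\sqrt N/2$, a contradiction. Since $h\le64\max(1,\eps^2/\gamma)$, the claim follows.

(b) Let $T=1$. Each operator has one switching client, whose quality with $0$, $1$ and $2$ timeslots is $0$, $1/\gamma$ and $1/\gamma+1$. A loan gains $1$ if the borrower's client is on, and loses $1/\gamma$ if the lender's client is on. Hence no sharing is the best static rule. Lending exactly when only the borrower's client is on is admissible and optimal, so $\Ud-\Us=1/2$.

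Under a scheduled policy, the past determines whether period $k$ has a renegotiation. If it has none, the past also determines the split. Given the past, the lender's client is on with probability at least $\gamma$. So the expected gain over no sharing is at most $0$ in such a period, and it is at most $1$ in any other period. The expected average gain is therefore at most $\rho=2\rho(\Ud-\Us)$.

(c) Let $T=N$ be even. Each operator has $N$ switching clients with $\tau_n=1$ and $N$ permanent clients with $\tau_n=2$. The quality of an active client is $\tau/\tau_n$. If $N_i$ switching clients of operator $i$ are on, then $x$ timeslots serve at most $N_i+\lfloor(x-N_i)/2\rfloor$ of its clients, with equality attainable when $x\ge N_i$. Define the \emph{shortfall} of a period as $N_1+N_2+\lfloor(2N-N_1-N_2)/2\rfloor$ minus the number of clients served. It is nonnegative.

Without sharing, the least shortfall is $1$ when $N_1$ and $N_2$ are both odd, which has probability $1/4$, and is $0$ otherwise. Moving one timeslot in a uniformly random direction in that case removes the shortfall and keeps $\bar x_i=T$. Mix the vectors of this dynamic rule and of no sharing with weights $9/10$ and $1/10$, and let the $q_n$ be the delivery rates of the mixture. The mixture is admissible, and \eqref{eq:delivery} forces the upper time average of the shortfall to be at most $1/40$.

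If $N_1+N_2$ is even and $x^1-N_1$ is odd, the shortfall is at least $1$. Consider the event that $N_1+N_2$ is even at time $k$ and that both $N_1$ and $N_2$ change parity at time $k+1$. Its probability is $\frac18(1-(1-2\gamma)^N)^2$, which exceeds $1/10$ for large $N$. On this event, either the split changes or one of the two periods has a shortfall. By the ergodic theorem, the renegotiation rate $\rho$ satisfies $(1/10-\rho)/2\le1/40$, so $\rho\ge1/20$. \qed

\end{document}
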